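\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsthm,amsfonts}
\usepackage[tbtags]{amsmath}
\usepackage{natbib}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\un}{\bar\sigma}
\newcommand{\wrap}[1]{\langle #1\rangle}

\begin{document}

\title{Multi-agent learning using Fictitious Play and Recursive Filters: the forecasters that converge in potential games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fictitious play is used in decentralised optimisation because it converges in potential games. Several variants replace its empirical frequencies by a filter that tracks the opponents better. We determine which filters preserve convergence. We consider smooth recursive forecasters with small steps, linear or not, that satisfy mild forgetting assumptions. We show that robust non-convergence is absent from all potential games if and only if the players make identical forecasts and the observation of one action never raises the probability of another. A strict form of the second condition gives convergence of every play. If either condition fails, however slightly, then on an open set of identical interest games and initial beliefs the players stay away from every Nash equilibrium forever.

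In particular a linear filter is safe exactly when its weights do not increase with the age of the observations. Arbitrarily small differences between learning rates can destroy the convergence of fictitious play, and so can the extended Kalman filter as soon as there are three actions. We also give a simple correction that makes any shared forecast safe.
\end{abstract}

\section{Introduction}

Many decentralised optimisation tasks, such as the assignment of vehicles to targets, can be written as potential games \citep{ms-pot,ams}. The agents can then search for a solution with a learning algorithm. The basic example is fictitious play \citep{brown}, in which every player best responds to the empirical frequencies of his opponents' actions. Its beliefs converge to the set of Nash equilibria in every potential game \citep{ms-fp}.

Empirical frequencies are a poor forecast of an opponent who is himself learning, and better ones have been proposed. \citet{sa} added a derivative term, \citet{sl} used particle filters, and \citet{smy} used extended Kalman filters (EKF). The last article considers games with two actions per player. It observes that the filter moves towards the observed action and away from the other one, and it perturbs the players' noise parameters in order to break symmetric cycles. \citet{sv} state convergence of a version of this algorithm in all games with a better reply path. These works leave a general question. Which forecasters can replace the empirical frequencies without losing the theorem of Monderer and Shapley?

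Several sufficient conditions are known. Convergence survives errors that vanish asymptotically \citep{bhs,lc,skxl}, but these results concern processes with the same limiting dynamics as fictitious play. In population games the potential increases under positive correlation \citep{sandholm}, and this extends to payoff mechanisms with an internal state that are counterclockwise dissipative \citep{mch,jm}. In the negative direction, players who switch at the same moment can miscoordinate forever \citep{young,sh}. The closest converse we know is that of \citet{mabrok}, who destabilise non-passive evolutionary dynamics by a stable game that has dynamics of its own.

In this article we answer the question for recursive forecasters with small steps. Call a forecaster \emph{monotone} if observing an action never raises the probability of a different action. For two actions this is the property in Proposition 1 of \citet{smy}. We show that monotonicity, together with agreement between the players' forecasters, is exactly what convergence in potential games requires. Sufficiency adapts the Lyapunov argument of the works above. The main contribution is necessity. From a single violation of either condition we build an ordinary finite game with identical interests in which a pulse of activity travels round a ring of players forever. The same game works for all small step sizes, constant or decreasing, and it also works if the players revise in turn. The failure is therefore not caused by simultaneous switching. The number of players in this game is large and depends on the forecasters.

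Section \ref{background} contains the background and Section \ref{model} defines the learning process. The characterisation is in Section \ref{theory}. Section \ref{applications} applies it to linear filters, unequal learning rates and the EKF. Section \ref{repair} presents the correction, and the last section our conclusions.

\section{Background}
\label{background}

\subsection{Game theory definitions}
A game has finitely many players, each with the action set $S=\{1,\dots,m\}$, $m\ge2$. We write $\Delta$ for the set of mixed strategies, $e_a$ for the pure strategy $a$, and $\un$ for the uniform strategy. The entries of a vector $x$ are $x[a]$, and $|x|$ is its maximum norm. The reward $u^i$ of Player $i$ is extended multilinearly to mixed strategies. We use the same extension for all vectors whose entries sum to one, since a filter that extrapolates may produce negative entries. An $\eta$-\emph{best response} is an action whose expected reward is within $\eta$ of the maximum.

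\subsection{Potential games}
A game is a potential game if there is a function $\phi$ such that
\[
u^i(a,s^{-i})-u^i(b,s^{-i})=\phi(a,s^{-i})-\phi(b,s^{-i})
\]
for all $i,a,b,s^{-i}$. It has identical interests if $u^i=\phi$ for all $i$. We put $p^i(\sigma)[a]=\phi(e_a,\sigma^{-i})$, so that the best responses of Player $i$ correspond to the largest entries of $p^i(\sigma)$.

A Nash equilibrium is a critical point of the polynomial $\phi$ on the face determined by its support. A polynomial has finitely many critical values. Hence $\phi$ takes finitely many values on the set of equilibria.

\subsection{Fictitious play}
After observing an opponent's action $s_t$, a player in fictitious play updates his belief about that opponent by
\[
\sigma_{t+1}=\sigma_t+\gamma_t(e_{s_t}-\sigma_t),
\]
and best responds to the product of his beliefs. The classic algorithm has $\gamma_t=1/(t+t_0)$, where $t_0$ reflects the weight of the prior. A constant step discounts the past geometrically.

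\section{Fictitious play and recursive forecasters}
\label{model}

A \emph{forecaster} consists of an open subset $Z$ of a finite-dimensional affine space, vector fields $F_1,\dots,F_m$ on $Z$, and a map $G:Z\to\mathbb R^m$ whose entries sum to one. All are of class $C^2$. The internal state and the forecast are
\begin{equation}
z_{t+1}=z_t+\gamma_tF_{s_t}(z_t),\qquad \sigma_t=G(z_t).
\label{eq:rec}
\end{equation}
Fictitious play has $F_a(z)=e_a-z$ and $G(z)=z$.

We use the time scale on which round $t$ lasts $\gamma_t$. An \emph{input} is a measurable function $\alpha$ of time with values in $\Delta$, and the small step limit of (\ref{eq:rec}) is
\[
\dot z=F(z,\alpha):=\sum_a\alpha[a]F_a(z).
\]
Every forecaster is given with a \emph{rest state} $z_*$, which is locally asymptotically stable under the constant input $\un$ and has $G(z_*)=\un$. The forecaster is \emph{regular} if it has two further properties.
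\begin{enumerate}
\item[(R1)] The solutions from $z_*$ exist for all inputs and times. The closure $R$ of the set of states that they visit is a compact subset of $Z$, and the input $\un$ drives every state of $R$ to $z_*$.
\item[(R2)] From any state of $R$, if the input never uses action $b$ then $G(z(t))[b]\to0$.
\end{enumerate}
The set $R$ is invariant under all inputs. Property (R2) is in the spirit of the adaptive learning of \citet{mr}.

When action $a$ is observed the forecast moves with velocity $D_a(z)=DG(z)F_a(z)$. A regular forecaster is \emph{monotone} if
\begin{equation}
q_{ab}(z):=-D_a(z)[b]\ge0\qquad\text{for all }z\in R\text{ and }b\ne a.
\label{eq:mono}
\end{equation}
It is \emph{strictly monotone} if moreover, along solutions in $R$, $G(z(t))[b]$ is never a positive constant on a time interval in which $b$ is not used. Two regular forecasters \emph{agree} if, started from rest, they return the same forecasts for every input.

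Now give each player a forecaster. Player $i$ runs one copy of it for each opponent $j$, with state $z^{ij}$ and forecast $\sigma^{ij}=G(z^{ij})$. We say that $z(\cdot)$ is an $\eta$-\emph{path} for the input $\alpha$ if
\[
\Big|z(t')-z(t)-\int_t^{t'}F(z(s),\alpha(s))\,ds\Big|\le\eta\qquad\text{whenever }0\le t'-t\le1.
\]
An $\eta$-\emph{play} consists of inputs $\alpha^i$ and continuous states $z^{ij}$ such that $z^{ij}$ is an $\eta$-path for $\alpha^j$, and $\alpha^i(t)$ is supported on $\eta$-best responses to $(\sigma^{ij}(t))_{j\ne i}$ for almost every $t$.

This definition covers the discrete algorithms. While the states remain in a given compact set, the linear interpolation of (\ref{eq:rec}) with best responses is an $\eta$-play provided that $\sup_t\gamma_t$ is small enough. This remains true after small perturbations of the vector fields or of the rewards. It also remains true if each player revises his action only once in a bounded number of rounds, since a best response to a slightly old forecast is an $\eta$-best response.

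Initial states have a \emph{common history} if, for each $j$, a single input of finite length takes all the observers of $j$ from rest to their initial states. A \emph{trap} consists of such initial states and numbers $\eta,c>0$ with the following property. Every $\eta$-play, of any length, that starts within $\eta$ of these states stays in a fixed compact set of states and satisfies
\[
\max_{j\ne i}|\sigma^{ij}(t)-\hat\sigma^j|\ge c
\]
for every player $i$, every time $t$ and every Nash equilibrium $\hat\sigma$, pure or mixed. A trap therefore holds all the discrete algorithms above forever. Since the equilibrium set is upper semicontinuous in the rewards, a trap persists, with smaller $\eta$ and $c$, in all nearby games.

\section{Theoretical Results}
\label{theory}

The characterisation rests on two propositions. The first says that a monotone forecaster always leaves a route to equilibrium.

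\begin{prop}
\label{prop1}
Suppose that all players of a potential game use one regular monotone forecaster, and that the observers of each player $j$ start from the same state $z^j\in R$. For every $\varepsilon>0$ there is an $\varepsilon$-play, whose states solve $\dot z^j=F(z^j,\alpha^j)$ exactly, in which the forecasts come within $\varepsilon$ of a Nash equilibrium.
\end{prop}

\begin{proof}
See Appendix \ref{append1}.
\end{proof}

The second proposition constructs traps, and it does not need regularity. Let $A$ and $B$ be forecasters. Let $\alpha:\mathbb R\to\Delta$ be a piecewise constant input with finitely many jumps, equal to $\un$ outside an interval $[0,\ell_1)$. For $X\in\{A,B\}$ let $\zeta^X(s)$ be the solution that is at rest for $s\le0$, and let $\xi^X(s)$ be its forecast. We call $\alpha$ a \emph{loop} if
\begin{enumerate}
\item[(L1)] both solutions exist for all $s$ and tend to their rest states as $s\to\infty$;
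\item[(L2)] $\alpha=e_1$ on an interval $[0,\ell_0)$, during which each $\xi^X[1]$ exceeds $1/m$ at some time.
\end{enumerate}

\begin{prop}
\label{prop2}
Suppose that there is a loop for which one of the following holds.
\begin{enumerate}
\item[(I)] $A=B$, and on some open interval $I$ we have $\alpha=e_a$ and $\dot\xi^A[b]>0$, where $b\ne a$.
\item[(II)] There is no $d\in\mathbb R$ such that $\xi^B(s)=\xi^A(s-d)$ for all $s$.
\end{enumerate}
Then there is an identical interest game with $m$ actions per player which has a trap when half of the players use $A$ and half use $B$. In this trap every player changes his action infinitely often.
\end{prop}

\begin{proof}
See Appendix \ref{append2}.
\end{proof}

The idea is to arrange the players in cells on a ring, and to let each cell play the loop slightly later than the previous one. The players can infer the position of this pulse from their forecasts, and the rewards tell them to play the action scheduled for that position. The obstacle is that the rewards must be the gradient of one function, so their work along the closed curve of forecasts must be zero. A monotone forecaster only does non-negative work. In case (I) a penalty on the unplayed action $b$ supplies negative work. In case (II) the two kinds of players see disjoint curves, and along each curve the rewards of the other kind can be chosen freely.

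\begin{theor}
\label{theo1}
Let $\mathcal F$ be a non-empty set of regular forecasters for $m\ge2$ actions. The following are equivalent.
\begin{enumerate}
\item[(a)] The members of $\mathcal F$ are monotone and agree with each other.
\item[(b)] No potential game has a trap, whichever members of $\mathcal F$ the players use.
\item[(c)] No identical interest game has a trap, whichever members of $\mathcal F$ the players use.
\end{enumerate}
\end{theor}

\begin{proof}
Assume (a). After a common history, all observers of a player have the same forecast along any exact solution. We can therefore compute the forecasts as if everybody used one member of $\mathcal F$. Proposition \ref{prop1} with $\varepsilon<\min(\eta,c)$ then excludes a trap. This gives (b), which implies (c).

Assume (c), and suppose that $A\in\mathcal F$ is not monotone. For some $b\ne a$ the open set $\{z:D_a(z)[b]>0\}$ meets $R$. Some piecewise constant input leads into this set from $z_*$, and hence from every state near $z_*$. We build a loop as follows. Play action 1 until its forecast exceeds $1/m$, which happens by (R2). Play $\un$ until the state is near $z_*$. Apply the input just found, then play $a$ for a short time, and then play $\un$ forever. By (R1) the state returns to rest. This loop satisfies (I), and Proposition \ref{prop2} contradicts (c). Thus all members of $\mathcal F$ are monotone.

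Now take $A,B\in\mathcal F$, and fix $\ell_0$ large enough for (L2). Consider the loops that begin with $e_1$ on $[0,\ell_0)$. By (c) and Proposition \ref{prop2}, each has a number $d$ with $\xi^B(s)=\xi^A(s-d)$. This $d$ is the difference between the times at which the two forecasts first leave $\un$. Both times are smaller than $\ell_0$, so $d$ is the same for all these loops. By symmetry we may assume $d\ge0$.

Insert a long period of $\un$ between the first block and an arbitrary piecewise constant input of finite length. Letting this period tend to infinity shows that, from rest, the response of $B$ to every such input is the response of $A$ delayed by $d$. Suppose $d>0$. Play action 1 up to a time $s_1$ at which $A$'s forecast of it has positive derivative, and play action 2 afterwards. Just before time $s_1+d$, $B$ observes action 2 and raises the probability of action 1. This contradicts monotonicity, so $d=0$. Hence $A$ and $B$ agree on piecewise constant inputs, and by approximation on all inputs.
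\end{proof}

Under strict monotonicity the absence of traps improves to convergence of every play.

\begin{theor}
\label{theo2}
Suppose that all players of a potential game use one regular, strictly monotone forecaster. For every $\varepsilon>0$ there is $\eta>0$ with the following property. Consider an $\eta$-play on $[0,\infty)$ in which, for each $j$ and $t$, the states $z^{ij}(t)$ are within $\eta$ of a single point of $R$. Then at every sufficiently large time the forecasts are within $\varepsilon$ of a Nash equilibrium.
\end{theor}

\begin{proof}
Forecasts on $R$ are non-negative, because by (\ref{eq:mono}) a negative entry could not tend to zero as (R2) requires. The entries of $D_a$ sum to zero, so
\begin{equation}
D_a(z)=\sum_{b\ne a}q_{ab}(z)(e_a-e_b).
\label{eq:flow}
\end{equation}
Call a play \emph{ideal} if $\eta=0$ and the observers of each $j$ share one state $z^j\in R$. Along an ideal play $V(t)=\phi(\sigma(t))$ satisfies
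\[
\dot V=\sum_i\sum_{a}\sum_{b\ne a}\alpha^i[a]\,q_{ab}(z^i)\big(p^i[a]-p^i[b]\big),
\]
and every term is non-negative. If $\sigma(t)$ is not an equilibrium, some action $b$ with $\sigma^i(t)[b]>0$ is not a best response at times near $t$. It is not played, so it loses probability by strict monotonicity, and $V$ increases. We obtain the first of two facts.
\begin{enumerate}
\item[(F1)] Along an ideal play $V$ is non-decreasing. It is constant on an interval only if $\sigma(t)$ is an equilibrium throughout that interval.
\item[(F2)] If $\eta_k\to0$, any sequence of segments of length 2 of $\eta_k$-plays as in the statement has a subsequence whose states converge uniformly to those of an ideal play.
\end{enumerate}
For (F2), apply the Arzel\`a--Ascoli theorem to the states and weak$^*$ compactness to the inputs. The field $F$ is linear in the input. An action that is not a best response in the limit at some time is unused near that time for large $k$.

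Suppose that the theorem fails for some $\varepsilon$ and a sequence of $\eta_k$-plays with $\eta_k\to0$. Define $\sigma^j$, and hence $V$, through one fixed observer of each $j$. For large $k$ the $k$th play has a sequence of times, tending to infinity, at which $\sigma$ is at least $\varepsilon/2$ from the equilibria. We may assume that $V$ tends to some $v_k$ along these times, and that $v_k\to v$. By (F1) and (F2) there is $g>0$ such that, for large $k$, $V$ gains at least $g$ in the time unit that follows each of these times.

Choose $w\in(v,v+g)$ which is not the potential of an equilibrium. For large $k$, $V(t)\ge w$ implies $V\ge w$ on $[t+1,t+2]$. Otherwise (F2) would give an ideal play with $V(0)\ge w\ge V(s)$ for some $s\ge1$, and by (F1) $w$ would be the potential of an equilibrium. Thus for large $k$ the function $V$ exceeds $w$ at some time, and is at least $w$ from one time unit later onwards. This contradicts $v_k<w$.
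\end{proof}

If the errors vanish as $t\to\infty$, we can apply Theorem \ref{theo2} to later and later tails of the play. The forecasts then converge to the set of Nash equilibria.

\section{Results for specific filters}
\label{applications}

\subsection{Linear filters}
A stable linear filter keeps a vector $z_b$ for each action, with $\dot z_b=\Lambda z_b+\alpha[b]g$ and $\sigma[b]=c\cdot z_b$. The eigenvalues of $\Lambda$ have negative real parts, and the state space is $\sum_bz_b=-\Lambda^{-1}g$. The forecast is
\[
\sigma(t)=\int_0^\infty\kappa(s)\,\alpha(t-s)\,ds,\qquad\kappa(s)=c\cdot e^{\Lambda s}g,
\]
where we require $\int_0^\infty\kappa=1$. Such a filter is regular.

\begin{corol}
A set of stable linear filters has no trap in any potential game if and only if they all have the same kernel $\kappa$ and $\kappa$ is non-increasing. In that case the filters are strictly monotone.
\end{corol}

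\begin{proof}
Two filters agree exactly when their kernels are equal. While $b$ is not played,
\[
\dot\sigma(t)[b]=\int_0^\infty\kappa'(s)\,\alpha(t-s)[b]\,ds .
\]
This is non-positive if $\kappa'\le0$. If $\kappa'>0$ on an interval, it is positive after a long history in which $b$ was played only at those lags. Theorem \ref{theo1} gives the equivalence. While $b$ is not played $\sigma[b]$ coincides with an analytic function that tends to zero, so it is not a positive constant.
\end{proof}

By stability, an $\eta$-path of a linear filter is eventually within $O(\eta)$ of the exact response from rest. Theorem \ref{theo2} therefore applies to these filters from arbitrary, unequal initial states.

The kernel $e^{-s}$ of fictitious play is safe, and so is any finite mixture of exponentials with positive weights. Smoothing twice gives $se^{-s}$, which is not. A filter that follows linear trends without lag has $\int s\kappa(s)\,ds=0$. Its kernel takes negative values and tends to zero, so no such filter is safe.

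The approximate derivative action of \citet{sa} uses the forecast $x+\beta\dot y$, where $\dot x=\alpha-x$, $\dot y=\lambda(x-y)$ and $\beta\ge0$. For $\lambda>1$ its kernel is
\[
\Big(1-\frac{\beta\lambda}{\lambda-1}\Big)e^{-s}+\frac{\beta\lambda^2}{\lambda-1}e^{-\lambda s}.
\]
Best responding to this forecast is therefore safe exactly when $\beta\le1-1/\lambda$.

\subsection{Unequal learning rates}

\begin{corol}
\label{cor:rates}
Let $A$ be a forecaster with $D_1(z_*)[1]>0$. Let $B$ be the same forecaster with all steps multiplied by a positive constant $\lambda\ne1$. Then some identical interest game has a trap when half of the players use $A$ and half use $B$.
\end{corol}

\begin{proof}
A sufficiently short block of action 1, followed by $\un$, is a loop. Both forecasts leave $\un$ at time $0$, with different velocities. Hence (II) holds.
\end{proof}

For example, let some players use classic fictitious play, and let the others give weight $t^p$ to the observation of round $t$, where $p>0$. The ratio of their steps tends to $1+p$. Each rule converges in all potential games when everybody uses it. However small $p$ is, the mixed population fails on an open set of identical interest games with two actions per player, when it starts from suitable beliefs at a sufficiently late round.

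\subsection{Extended Kalman filters}
The filter of \citet{smy}, with temperature one, keeps a mean $\mu$ and a covariance $P$ for an opponent's propensities. Its forecast is $\sigma[a]=e^{\mu[a]}/\sum_be^{\mu[b]}$, with Jacobian $H=\mathrm{diag}(\sigma)-\sigma\sigma^T$. Given the state noise $q$ and the observation noise $r$, it puts
\[
P^-=P+qI,\qquad \Sigma=HP^-H+(r+\epsilon)I,\qquad K=P^-H\Sigma^{-1}.
\]
After observing $a$ it replaces $\mu$ by $\mu+K(e_a-\sigma)$ and $P$ by $P^--K\Sigma K^T$. The term $\epsilon$ is the perturbation intended to break symmetries.

\begin{corol}
\label{cor:ekf}
For every $m\ge3$ there are $\epsilon_0>0$ and a non-empty open set of identical interest games with the following property. If $0<q/r\le\epsilon_0$, then from a non-empty open set of initial means and covariances the forecasts of EKF fictitious play stay a fixed distance from every Nash equilibrium. This holds for all perturbations with $|\epsilon|\le\epsilon_0r$, which may depend on the player and on the round.
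\end{corol}

\begin{proof}
Let $E$ be the space of vectors whose entries sum to zero. The matrix $H$ annihilates constant vectors and is positive definite on $E$. Hence the orthogonal projections of $\mu$ and $P$ to $E$ evolve on their own and determine $\sigma$. We work on $E$ and write $\gamma=\sqrt{q/r}$ and $P=r\gamma\Pi$. Uniformly on compact sets, the increment of $(\mu,\Pi)$ is $\gamma\big(F_a+O(\gamma+|\epsilon|/r)\big)$, where
\[
F_a(\mu,\Pi)=\big(\Pi H(e_a-\sigma),\ I-\Pi H^2\Pi\big).
\]
It suffices to find a loop of type (I) for this forecaster.

For a completely mixed constant input $\alpha$, the state $z(\alpha)$ with $\sigma=\alpha$ and $\Pi=H^{-1}$ is stationary. The linearisation there is block triangular, with diagonal blocks $-H$ and $Y\mapsto-(YH+HY)$. Thus $z(\alpha)$ is asymptotically stable. Its basin contains a ball whose radius is uniform for $\alpha$ in a compact set of completely mixed strategies. We take $z_*=z(\un)$.

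At $z(\alpha)$ we have $D_a=H\Pi H(e_a-\alpha)=H(e_a-\alpha)$. In particular $D_1(z_*)[1]>0$, and
\[
D_1(z(\alpha))[2]=\alpha[2]\Big(\sum_b\alpha[b]^2-\alpha[1]-\alpha[2]\Big).
\]
This is positive at a completely mixed $\alpha_0$ close to $e_3$.

Begin with a short block of action 1. Then move the input from $\un$ to $\alpha_0$ in finitely many small increments, holding each value until the state is close to the corresponding stationary state. Play action 1 briefly, and return from $\alpha_0$ to $\un$ in the same way. This is a loop of type (I).
\end{proof}

The cause of the failure is that observing one rare action makes the filter raise the probability of another rare action. This needs three actions. With two actions, Corollary \ref{cor:rates} still gives a trap when two groups of players use small values of $q/r$ in any fixed ratio other than one. If $\epsilon$ is Gaussian and is redrawn in every round, Corollary \ref{cor:ekf} applies until the first draw with $|\epsilon|>\epsilon_0r$. Any convergence must then come from such draws, and we make no claim about them.

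\section{A monotone correction}
\label{repair}

A forecast that is unsafe as a belief can still be used to weight the observations. Let $y_t\in\Delta$ be any forecast of an opponent, for example that of the EKF. For a constant $M>0$, let the players best respond to the beliefs
\begin{equation}
\sigma_{t+1}=\sigma_t+\gamma_t\Big(1+M\big(y_t[s_t]-\sigma_t[s_t]\big)_+\Big)(e_{s_t}-\sigma_t),\qquad\sigma_0\in\Delta .
\label{eq:repair}
\end{equation}

\begin{theor}
(a) Suppose that $\gamma_t\to0$, $\sum_t\gamma_t=\infty$ and $(1+M)\gamma_t\le1$, and that the observers of each player share $\sigma_0$ and the sequence $y_t$. Then in every potential game the beliefs (\ref{eq:repair}) converge to the set of Nash equilibria.

(b) In the small step limit of (\ref{eq:repair}), suppose that $y$ is $\ell$-Lipschitz for $\|\cdot\|_1$ and that every entry of the input is always at least $\beta>0$. Then
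\[
\limsup_{t\to\infty}\tfrac12\|\sigma(t)-y(t)\|_1\le\sqrt{\frac{1+\ell}{\beta M}} .
\]
\end{theor}

\begin{proof}
(a) As in (F2), segments of the interpolated process at times tending to infinity have convergent subsequences. The limits satisfy $\dot\sigma^i=\sum_aw^i[a](e_a-\sigma^i)$, where $w^i\ge0$ is supported on best responses and has total mass between $1$ and $1+M$. Along them $\dot V\ge\sum_i(\max_ap^i[a]-p^i\cdot\sigma^i)$, which gives (F1). The last two paragraphs of the proof of Theorem \ref{theo2}, applied to the tails of the process, give the result.

(b) Let $U=\{a:y[a]>\sigma[a]\}$ and $d=y(U)-\sigma(U)=\frac12\|\sigma-y\|_1$. Since $1-\sigma(U)\ge d$, observations in $U$ add mass to $U$ at rate at least $\beta Md^2$. The other observations remove mass at rate at most one. Hence $\dot d\le\ell+1-\beta Md^2$ almost everywhere, and the bound follows.
\end{proof}

\section{Conclusion}
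We have characterised the regular forecasters that can replace empirical frequencies in fictitious play without creating a trap in some potential game. They must be monotone, and the players must agree. Trend filters, unequal learning rates and the EKF with three or more actions all fail this test. The correction (\ref{eq:repair}) restores convergence, and it follows the original forecast as closely as desired against an opponent who keeps using all his actions.

The convergence we prove is to the set of equilibria, as in the theorem of Monderer and Shapley, and not necessarily to a pure one. Our traps use many players, and we have not estimated how many. It remains open which further forecasters are safe when the number of players is fixed, or in special classes such as congestion games.

\appendix

\section{Proof of Proposition 1}
\label{append1}

As in the proof of Theorem \ref{theo2}, forecasts lie in $\Delta$ and (\ref{eq:flow}) holds. Neither fact uses strictness. By compactness there is $c>0$ such that, at every profile $\sigma$ at distance at least $\varepsilon$ from the equilibria, some player can gain at least $c$ by deviating. Let $C=1+\max|\phi|$ and $\omega=\min(\varepsilon,c)/(2m)$. Choose $0<r<c/(4mC)$ so small that each $p^i$ changes by at most $\omega/4$ when $\sigma$ changes by at most $r$.

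Suppose that the current profile $\sigma$ is at distance at least $\varepsilon$ from the equilibria. For each player, list the actions in decreasing order of $p^i(\sigma)$. Let $B^i$ consist of the actions before the first drop of size at least $\omega$, with $B^i=S$ if there is no such drop. Throughout the ball of radius $r$ about $\sigma$, the actions of $B^i$ are $\varepsilon$-best responses, and they beat all other actions by at least $\omega/2$.

Let $\mathcal A^i(z)$ be the set of stationary distributions of the Markov chain on $B^i$ with jump rates $\max(q_{ab}(z),0)$. It is non-empty, convex and compact, and its graph is closed. The inclusion $\dot z^i\in F(z^i,\mathcal A^i(z^i))$ therefore has a solution, with a measurable input $\alpha^i(t)\in\mathcal A^i(z^i(t))$ \citep{ac}. The solution stays in $R$, so it exists for all time. By stationarity the transfers within $B^i$ cancel in (\ref{eq:flow}), which leaves
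\[
\dot\sigma^i=\sum_{a\in B^i}\sum_{b\notin B^i}\alpha^i[a]\,q_{ab}(z^i)(e_a-e_b).
\]
While the profile remains in the ball this is an $\varepsilon$-play, and $\frac{d}{dt}\phi\ge\frac\omega2\sum_i|\dot\sigma^i|$.

Consider a player $i$ who could initially gain $c$. His gain is at most $m\omega+2C\sigma^i(S\setminus B^i)$. Hence some $b\notin B^i$ has $\sigma^i[b]\ge c/(4mC)>r$. This action is not played, so its probability tends to zero by (R2). The profile therefore reaches the boundary of the ball, and by then $\phi$ has increased by at least $\omega r/2$.

We repeat the procedure from the new profile. Since $\phi$ is bounded, after finitely many repetitions the profile is within $\varepsilon$ of an equilibrium. \qed

\section{Proof of Proposition 2}
\label{append2}

The players form $K$ cells, indexed by $k\in\mathbb Z/K\mathbb Z$. Each cell has a group of $N$ \emph{clock players}, who use $A$, and a group of $N$ \emph{workers}, who use $B$. In case (I) the labels $A$ and $B$ are identified. Consecutive cells will play the loop with a lag $h$. We put $L=Kh$, and write $\wrap s$ for the representative of $s$ modulo $L$ in $[-L/2,L/2)$. We always take $L/2>\ell_1$.

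A \emph{configuration} is a vector $v=(x_k,y_k)_k\in(\mathbb R^m)^{2K}$. The configuration seen by a player has for $x_k$ his average forecast of his opponents in the clock group of cell $k$, and for $y_k$ the same average for the workers. The reference configuration $v^X(\theta)$ has $x_k=y_k=\xi^X(\wrap{\theta-kh})$. We define the tubes
\[
U^X(\delta)=\{v:\ |v-v^X(\theta)|<\delta\text{ for some }\theta\}.
\]
The parameters are chosen in the order
\[
h,\quad \delta,\quad \delta_1,\quad \rho,\quad \eta_1,\quad L,\quad M,\quad \varepsilon,\quad N,\quad \eta .
\]
Each of $L,M,N$ is sufficiently large, and each of the others sufficiently small, given its predecessors. Constants in $O(\cdot)$ depend only on the forecasters, the loop, $h$ and the functions $\chi,\lambda,\beta,\psi$ below. The exception is that constants in $O(\rho)$ may also depend on $\delta$ and $\delta_1$. No constant depends on $L$, $M$, $N$ or time unless we say so.

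\subsection{The phase of a configuration}

By (L2) there are open intervals $J^X$, with closures in $(0,\ell_0)$, such that $\dot\xi^X[1]>0$ and $\xi^X[1]<1$ on the closure of $J^X$.

\begin{lem}
\label{lem:sep}
Let $h$ be sufficiently small. For every $r>0$ there are $\delta_0>0$ and $L_0$ such that, for $L\ge L_0$, the inequality $|v^X(\theta)-v^Y(\theta')|<2\delta_0$ implies $X=Y$ and $|\wrap{\theta'-\theta}|<r/2$.
\end{lem}

\begin{proof}
Put $\xi^X(\pm\infty)=\un$. We first show that for small $h$ the identity
\begin{equation}
\xi^X(\theta-kh)=\xi^Y(\theta+d-kh)\quad\text{for all }k\in\mathbb Z,
\label{eq:grid}
\end{equation}
with $d\in[-\infty,\infty]$, forces $X=Y$ and $d=0$. Otherwise there are counterexamples with $h_n\to0$, fixed $X,Y$, and $d_n\to d$. The grids become dense, so $\xi^X(s)=\xi^Y(s+d)$ for all $s$. Since $\xi^X$ is not constant, $d$ is finite. Then $X=Y$, by hypothesis in case (II). A non-constant function with a limit at infinity is not periodic, so $d=0$. For large $n$ there is now a grid point $s_n$ with $s_n,s_n+d_n\in J^X$, where $\xi^X[1]$ is injective. Thus $d_n=0$, a contradiction.

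Fix such an $h$, and suppose that the lemma fails along a sequence with $\delta_0\to0$ and $L\to\infty$. After rotating the cells we may assume $\theta\in[0,h]$. Along a subsequence $\theta$ converges, and $\wrap{\theta'-\theta}$ tends to some $d\in[-\infty,\infty]$. In the limit (\ref{eq:grid}) holds with $X\ne Y$ or $|d|\ge r/2$, which is impossible.
\end{proof}

For small $h$ we can choose smooth functions $\chi^X\ge0$, compactly supported in $J^X$, such that
\[
\sum_{k\in\mathbb Z}\chi^X(s-kh)=1\quad\text{for all }s,
\]
and $\chi^A(lh)>0$ for two consecutive integers $l$. It suffices to take a bump that is positive on an interval longer than $2h$, and divide it by the sum of its translates. Choose $r>0$ with $\operatorname{supp}\chi^X+[-2r,2r]\subset J^X$ for both $X$. Choose $C^2$ functions $\lambda^X:\mathbb R\to\mathbb R$, with bounded derivatives, such that $\lambda^X(\xi^X(s)[1])=s$ on $J^X$. Thus $\lambda^X$ reads from a forecast the time since a cell began its loop.

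Let $\delta\le\delta_0$ and $|v-v^X(\theta_0)|<\delta$. Define
\begin{equation}
\mathcal E(\theta,v)=\sum_k\chi^X(\wrap{\theta-kh})\Big(\lambda^X(x_k[1])-\wrap{\theta-kh}\Big).
\label{eq:phase}
\end{equation}
For $|\theta-\theta_0|\le r$, every bracket that contributes equals $\theta_0-\theta+O(\delta)$. The weights sum to one and their derivatives sum to zero. Hence
\[
\mathcal E=\theta_0-\theta+O(\delta),\qquad\partial_\theta\mathcal E=-1+O(\delta).
\]
For small $\delta$ there is a unique zero in this range. We call it the \emph{phase} $\Theta(v)$, and we have $\Theta(v)=\theta_0+O(\delta)$. By Lemma \ref{lem:sep} it does not depend, modulo $L$, on the choice of $\theta_0$, and in case (II) the two tubes are disjoint. By the implicit function theorem $\Theta$ is $C^2$. Locally it depends on $O(1)$ coordinates, its first and second derivatives are $O(1)$, and $\Theta(v^X(\theta))=\theta$. Writing $s_k=\wrap{\Theta(v)-kh}$, its only non-zero first derivatives are
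\begin{equation}
\frac{\partial\Theta}{\partial x_k[1]}=(1+O(\delta))\,\chi^X(s_k)\,(\lambda^X)'(x_k[1]).
\label{eq:dtheta}
\end{equation}

\subsection{The game}

\emph{The schedule.} We replace the mixed input by a fast rotation of pure actions. Divide each interval of the circle $\mathbb R/L\mathbb Z$ on which $\alpha(\wrap\cdot)$ is constant into $M$ equal pieces. Divide each piece into consecutive parts with lengths proportional to $\alpha[1],\dots,\alpha[m]$, and let $\pi(s)$ be the action of the part containing $s$. Then $\pi=1$ on $(0,\ell_0)$, and in case (I) $\pi=a$ on $I$.

Let $\omega\ge0$ be a smooth function on the circle that vanishes exactly at the jumps of $\pi$. The vector function $w(s)=\omega(s)e_{\pi(s)}$ is $C^1$. Put $\nu=M^{-4/3}$. For large $M$ the intervals $J^X$ are at distance at least $\nu$ from the jumps.

\medskip
\emph{The potential on the tubes.} Choose a smooth $\beta\ge0$, compactly supported in $J^A$ and equal to one on $\operatorname{supp}\chi^A$. We need an action $b$ and a smooth $\psi\ge0$ with
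\begin{equation}
\int\psi(s)\,\dot\xi^A(s)[b]\,ds=\int\beta(s)\,\dot\xi^A(s)[1]\,ds .
\label{eq:balance}
\end{equation}
In case (I) we take the given $b$ and a suitable multiple of a bump supported in $I$. This is where the failure of monotonicity is used. In case (II) we take $b=1$ and $\psi=\beta$. Define $C$, up to a constant, by
\[
C'(\theta)=-\sum_{k\in\mathbb Z}\big(\beta'\,\xi^A[1]-\psi'\,\xi^A[b]\big)(\theta-kh).
\]
The right side has period $h$. Its mean is zero by (\ref{eq:balance}) and integration by parts. Thus $C$ has period $h$, and is a function on the circle. On $U^A(\delta)$ we put
\[
f(v)=C(\Theta(v))+\sum_k\Big(\beta(s_k)x_k[1]-\psi(s_k)y_k[b]\Big)+\varepsilon\sum_kw(s_k)\cdot(x_k+y_k).
\]
In case (II) we also define $f$ on $U^B(\delta)$, by the last sum alone. The function $f$ is $C^1$.

On $U^A(\delta)$, the partial derivative of this expression with respect to $\Theta$ is
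\[
\sum_k\Big(\beta'(s_k)\big(x_k-\xi^A(s_k)\big)[1]-\psi'(s_k)\big(y_k-\xi^A(s_k)\big)[b]\Big)+\varepsilon\sum_kw'(s_k)\cdot(x_k+y_k).
\]
The first sum is $O(\delta)$, and we choose $\varepsilon$ so that the second term is at most $\delta$ in absolute value. By (\ref{eq:dtheta}),
\begin{align*}
\nabla_{x_k}f&=\varepsilon w(s_k)+\big(\beta(s_k)+O(\delta)\chi^A(s_k)\big)e_1&&\text{on }U^A(\delta),\\
\nabla_{y_k}f&=\varepsilon w(s_k)-\psi(s_k)e_b&&\text{on }U^A(\delta),\text{ in case (I)},\\
\nabla_{y_k}f&=\varepsilon w(s_k)&&\text{on }U^B(\delta),\text{ in case (II)}.
\end{align*}
For small $\delta$ the coefficient of $e_1$ in the first line is non-negative, and it vanishes unless $\pi(s_k)=1$. In the second line $\psi(s_k)$ vanishes unless $\pi(s_k)=a\ne b$. So in all three lines the entry $\pi(s_k)$ exceeds every other entry by at least $\varepsilon\omega(s_k)$. Let $g>0$ be the minimum of $\varepsilon\omega$ over the points at distance at least $\nu$ from the jumps.

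\medskip
\emph{The finite game.} By the Weierstrass theorem there is a polynomial $P$ with $|\nabla P-\nabla f|\le g/8$ on the closures of the tubes $U^X(\delta/2)$. Each variable of $P$ corresponds to a group and an action. Number the players of each group from $1$ to $N$. Take a monomial of degree $d$, with variables $(\Gamma_1,a_1),\dots,(\Gamma_d,a_d)$. Replace it by the average, over all tuples of distinct numbers $n_1,\dots,n_d\le N$, of
\[
\prod_{l=1}^d\mathbf 1\{\text{player }n_l\text{ of group }\Gamma_l\text{ plays }a_l\}.
\]
The common reward $\phi$ is $N$ times the function obtained from $P$ in this way.

Each product involves distinct players, so the multilinear extension of $\phi$ replaces the indicators by forecasts. A given number occupies a given position in a fraction $1/N$ of the tuples, which cancels the factor $N$. For bounded forecasts, the average of the remaining product differs from the product of the group averages by $O(1/N)$. Hence a player of group $\Gamma$ who sees the configuration $v$ expects from action $a$ the reward
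\[
\partial_{(\Gamma,a)}P(v)+O(1/N)+\text{a term independent of }a,
\]
where these two $O(1/N)$ terms have constants that depend on $P$. We take $N$ so large that this error is at most $g/8$, for all forecasts in a fixed bounded neighbourhood of $\Delta$ and of the curves $\xi^X$. With $\eta<g/2$ we obtain the only property of the game that we shall use.
\begin{enumerate}
\item[(P)] Suppose that a player of cell $k$, who uses $X$, sees a configuration $v\in U^X(\delta/2)$, and that $\Theta(v)-kh$ is at distance at least $\nu$ from the jumps of $\pi$. Then $\pi(\Theta(v)-kh)$ is his only $\eta$-best response.
\end{enumerate}

\subsection{Stability of the pulse}

Write $X(i)$ for the forecaster of Player $i$ and $k(j)$ for the cell of Player $j$. The initial states of the trap are
\[
z^{ij}=\zeta^{X(i)}(\wrap{-k(j)h}),
\]
and they have a common history. Consider an $\eta$-play that starts within $\eta$ of them. Let $v^i(t)$ be the configuration seen by Player $i$. Let $\theta^i(t)$ be its phase, lifted continuously to $\mathbb R$ with $\theta^i(0)=O(\eta)$. We write $\theta(t)$ for the phase of one fixed clock player.

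Choose $\delta_1\le\delta$ with three properties. The closed $2\delta_1$-neighbourhood of each curve $\zeta^X$ lies in the state space. A state within $\delta_1$ of $\zeta^X(s)$ has its forecast within $\delta/5$ of $\xi^X(s)$. The closed $2\delta_1$-ball about each rest state lies in its basin. For $\rho'>0$ let $T(\rho')$ be a time after which the input $\un$ has brought these balls within $\rho'/2$ of rest.

Choose $T_0\ge\ell_1$ such that $\zeta^X(s)$ is within $\delta_1/4$ of rest for $s\ge T_0$, and put $T_1=T_0+2T(\delta_1/4)+2$. We take $L$ so large that $L/2>T_1+2T(\rho)+5$ and $\zeta^X(s)$ is within $\eta_1$ of rest for $s\ge L/2$. Then the jump of $\zeta^X(\wrap\cdot)$ is at most $\eta_1$. We also require $\eta_1\le\rho$, $1/N\le\rho$ and $\eta\le\min(\eta_1,\nu,\delta^3)$.

We claim that at all times
\begin{equation}
\big|z^{ij}(t)-\zeta^{X(i)}(\wrap{\theta(t)-k(j)h})\big|\le\delta_1\qquad\text{for all }i\ne j.
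\label{eq:boot}
\end{equation}
This holds near $t=0$. We assume it on $[0,T]$ and prove it there with $\delta_1/2$ in place of $\delta_1$. The states are continuous and the reference curve jumps by at most $\eta_1<\delta_1/2$, so the claim follows.

Under (\ref{eq:boot}), $v^i(t)$ is within $\delta/5$ of $v^{X(i)}(\theta(t))$. Thus (P) applies, and $\theta^i=\theta+O(\delta)$. For $t<0$ we put $\theta^i(t)=t$ and $z^{ij}(t)=\zeta^{X(i)}(\wrap{t-k(j)h})$. All times below are at most $T$.

\medskip
\emph{Step 1: the phases advance at nearly unit speed.} Let $0\le t\le t'\le t+\delta^2$ and $X=X(i)$. If $\chi^X(\wrap{\theta^i(t)-kh})\ne0$, then by (P) the clock players of cell $k$ play action 1 throughout $[t,t']$. On $J^X$ we have $(\lambda^X)'(\xi^X[1])\,D_1(\zeta^X)[1]=1$. Taylor's formula, (\ref{eq:dtheta}) and (\ref{eq:boot}) therefore give
\begin{equation}
\theta^i(t')-\theta^i(t)=c^i(t)(t'-t)+O\big((t'-t)^2+\eta\big),\qquad c^i(t)=1+O(\delta),
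\label{eq:local}
\end{equation}
where $c^i(t)$ does not depend on $t'$. Summing over intervals of length $\delta^2$, we get for all $t\le t'$
\begin{equation}
\theta^i(t')-\theta^i(t)=(1+O(\delta))(t'-t)+O(\eta).
\label{eq:speed}
\end{equation}

\emph{Step 2: the schedule averages to the loop.} Put $\tilde\alpha^j(t)=\alpha(\wrap{\theta^j(t)-k(j)h})$. We show that $z^{ij}$ is an $O(\eta_1)$-path for $\tilde\alpha^j$. For negative times this holds by construction, and the jump at time $0$ is at most $\eta$.

Cut an interval of positive times, of length at most one, into subintervals of length $M^{-2/3}$. By (\ref{eq:speed}), only $O(1)$ of them are incomplete or contain a change of $\tilde\alpha^j$. On each of the others the vectors $F_a(z^{ij})$ are constant up to $O(M^{-2/3})$. By (\ref{eq:local}), $\theta^j$ is there within $O(\nu)$ of an affine function with slope in $[1/2,2]$. This function sweeps $O(M^{1/3})$ pieces of the schedule, each of length at most $L/M$.

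By (P), the time spent on action $a$ in such a subinterval is $M^{-2/3}\tilde\alpha^j[a]+O(L/M)$. Indeed the incomplete pieces at the ends contribute $O(L/M)$ to the error, and each of the $O(M^{1/3})$ jumps contributes $O(\nu)$. Adding over the subintervals gives
\[
\Big|\int\big(F(z^{ij},\alpha^j)-F(z^{ij},\tilde\alpha^j)\big)\,dt\Big|=O(LM^{-1/3}),
\]
which is at most $\eta_1$ for large $M$.

We can now compare $z^{ij}$ with exact solutions by Gronwall's inequality. On an interval of bounded length, their distance is at most a constant times the sum of the initial distance, $\eta_1$, and the $L^1$ distance between $\tilde\alpha^j$ and the input of the exact solution.

\medskip
\emph{Step 3: the filters return to rest between pulses.} Let $\rho'$ be $\delta_1/4$ or $\rho$. Suppose that $\theta(t)-k(j)h$ lies, modulo $L$, in $[T_0+2T(\rho')+2,\,L-1]$. By (\ref{eq:speed}), $\tilde\alpha^j=\un$ during the preceding $T(\rho')$ units of time. At the start of this period, (\ref{eq:boot}) places $z^{ij}$ within $2\delta_1$ of rest. Since $\eta_1$ is chosen after $\rho$, Gronwall's inequality shows that $z^{ij}(t)$ is within $\rho'$ of rest.

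\medskip
\emph{Step 4: timing errors do not accumulate.} In this step $k$ ranges over $\mathbb Z$ and refers to one passage of the pulse through cell $k\bmod K$. Let $\tau_k$ be the first time at which $\theta\ge kh$. For a clock player $j$ of that cell define $\tau^j_k$ in the same way from $\theta^j$. We use these times only when they are at most $T$.

Suppose that $\theta(t)-kh\in\operatorname{supp}\chi^X+[-r,r]$. By (\ref{eq:speed}), $t-\tau^j_k=\theta(t)-kh+O(\delta)$, which lies in $J^X$. When $\theta-kh$ was close to $-2$, all states about $j$ were within $\rho$ of rest, by Step 3. Since then $\tilde\alpha^j$ has been $\un$ until $\tau^j_k$, and $e_1$ from $\tau^j_k+O(\eta)$ onwards. Hence every observer $i$ who uses $X$ has
\begin{equation}
z^{ij}(t)=\zeta^X(t-\tau^j_k)+O(\rho).
\label{eq:read}
\end{equation}
The main term does not depend on $i$. So all clock players see the same values, up to $O(\rho+1/N)=O(\rho)$, in the coordinates that enter (\ref{eq:phase}). Their phases therefore differ by $O(\rho)$ at all times, and (\ref{eq:speed}) gives $\tau^j_k=\tau_k+O(\rho)$.

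Now (\ref{eq:read}) shows that every observer who uses $X$ sees $\lambda^X(x_k[1])=t-\tau_k+O(\rho)$. Put $o_k=kh-\tau_k$. The equation $\mathcal E=0$ becomes, for every player $i$,
\begin{equation}
\theta^i(t)-t=\sum_{k\in\mathbb Z}\chi^{X(i)}(\theta^i(t)-kh)\,o_k+O(\rho).
\label{eq:avg}
\end{equation}
We have $o_k=0$ for $k<0$ and $o_0=O(\eta)$. For $k\ge1$ we apply (\ref{eq:avg}) to $\theta$ at time $\tau_k$. With $c_l=\chi^A(lh)$ we obtain
\begin{equation}
o_k=\sum_{l\ge1}c_l\,o_{k-l}+O(\rho)\qquad(k\ge0).
\label{eq:renewal}
\end{equation}

This is a renewal equation. The weights $c_l$ are non-negative, they sum to one, and two consecutive ones are positive. So $1$ is the only solution of $\sum_lc_lu^l=1$ in the closed unit disc, and it is simple. The polynomial
\[
Q(u)=\frac{1-\sum_lc_lu^l}{1-u}
\]
thus has no zero in that disc, and the Taylor coefficients of $1/Q$ are absolutely summable. Equation (\ref{eq:renewal}) says that the convolution of the differences $o_k-o_{k-1}$ with the coefficients of $Q$ is $O(\rho)$. These differences vanish for $k<0$. Hence $o_k-o_{k-1}=O(\rho)$, uniformly in $k$. Substituting in (\ref{eq:avg}) gives, for every player $i$,
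\begin{equation}
\theta^i(t')=\theta(t)+t'-t+O(\rho)\qquad\text{whenever }|t'-t|\le T_1+2 .
\label{eq:sync}
\end{equation}

\emph{Step 5: the bound improves.} Fix $i,j,t$, and let $s\in[-1,L-1)$ represent $\theta(t)-k(j)h$ modulo $L$. If $s\ge T_1$, then $z^{ij}(t)$ is within $\delta_1/4$ of rest by Step 3, and so is $\zeta^{X(i)}(\wrap s)$. Their distance is at most $\delta_1/2$.

If $s<T_1$, put $t_0=t-s-2$. By (\ref{eq:sync}), $\theta(t_0)-k(j)h=-2+O(\rho)$ modulo $L$. So $z^{ij}(t_0)$ is within $\rho$ of rest by Step 3. Again by (\ref{eq:sync}), the set of $t'\in[t_0,t]$ at which $\tilde\alpha^j(t')$ differs from $\alpha(t'-t+s)$ has measure $O(\rho)$. Gronwall's inequality gives $|z^{ij}(t)-\zeta^{X(i)}(s)|=O(\rho)$, which is at most $\delta_1/2$ for small $\rho$. This proves (\ref{eq:boot}) for all times.

\subsection{Distance from the equilibria}

By (\ref{eq:boot}) the states stay in a fixed compact set. By (\ref{eq:speed}) every phase tends to infinity. The schedule uses all actions, on parts much longer than $\nu$, so by (P) every player changes his action infinitely often.

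Finally put $c=\delta/5$. Suppose that at time $t$ the forecasts of Player $i$ are within $c$ of a Nash equilibrium $\hat\sigma$, and let $X=X(i)$. Choose a cell $k$ with $\wrap{\theta(t)-kh}\in\operatorname{supp}\chi^X$. In this cell choose a player $j\ne i$ of the same kind as $i$, clock player or worker.

The configuration that $j$ sees under the beliefs $\hat\sigma^{-j}$ is within $2\delta/5+O(1/N)<\delta/2$ of $v^X(\theta(t))$. Its phase is $\theta(t)+O(\delta)$, so by (P) his only best response is action 1. Hence $\hat\sigma^j=e_1$. But for small $\delta$
\[
\sigma^{ij}(t)[1]\le\sup_{J^X}\xi^X[1]+\delta/5<1-c ,
\]
which is a contradiction. The initial states, with $\eta$ and $c$, therefore form a trap. \qed

\begin{thebibliography}{99}

\bibitem[Arslan et~al.(2007)]{ams}
Arslan, G., Marden, J.R., Shamma, J.S., 2007. Autonomous vehicle-target assignment: a game-theoretical formulation. Journal of Dynamic Systems, Measurement, and Control 129, 584--596.

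\bibitem[Aubin and Cellina(1984)]{ac}
Aubin, J.-P., Cellina, A., 1984. Differential Inclusions. Springer.

\bibitem[Bena\"im et~al.(2005)]{bhs}
Bena\"im, M., Hofbauer, J., Sorin, S., 2005. Stochastic approximations and differential inclusions. SIAM Journal on Control and Optimization 44, 328--348.

\bibitem[Brown(1951)]{brown}
Brown, G.W., 1951. Iterative solution of games by fictitious play. In: Activity Analysis of Production and Allocation. Wiley, 374--376.

\bibitem[Jeng and Martins(2026)]{jm}
Jeng, T., Martins, N.C., 2026. Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov. arXiv:2610.04086.

\bibitem[Leslie and Collins(2006)]{lc}
Leslie, D.S., Collins, E.J., 2006. Generalised weakened fictitious play. Games and Economic Behavior 56, 285--298.

\bibitem[Mabrok and Shamma(2016)]{mabrok}
Mabrok, M.A., Shamma, J.S., 2016. Passivity analysis of higher order evolutionary dynamics and population games. In: IEEE Conference on Decision and Control.

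\bibitem[Martins et~al.(2024)]{mch}
Martins, N.C., Cert\'orio, J., Hankins, M.S., 2024. Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning. arXiv preprint.

\bibitem[Milgrom and Roberts(1991)]{mr}
Milgrom, P., Roberts, J., 1991. Adaptive and sophisticated learning in normal form games. Games and Economic Behavior 3, 82--100.

\bibitem[Monderer and Shapley(1996a)]{ms-fp}
Monderer, D., Shapley, L.S., 1996a. Fictitious play property for games with identical interests. Journal of Economic Theory 68, 258--265.

\bibitem[Monderer and Shapley(1996b)]{ms-pot}
Monderer, D., Shapley, L.S., 1996b. Potential games. Games and Economic Behavior 14, 124--143.

\bibitem[Sandholm(2001)]{sandholm}
Sandholm, W.H., 2001. Potential games with continuous player sets. Journal of Economic Theory 97, 81--108.

\bibitem[Sela and Herreiner(1999)]{sh}
Sela, A., Herreiner, D., 1999. Fictitious play in coordination games. International Journal of Game Theory 28, 189--197.

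\bibitem[Shamma and Arslan(2005)]{sa}
Shamma, J.S., Arslan, G., 2005. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. IEEE Transactions on Automatic Control 50, 312--327.

\bibitem[Smyrnakis(2013)]{smy}
Smyrnakis, M., 2013. Multi-agent learning using fictitious play and extended Kalman filter. arXiv:1301.3347.

\bibitem[Smyrnakis and Leslie(2010)]{sl}
Smyrnakis, M., Leslie, D.S., 2010. Dynamic opponent modelling in fictitious play. The Computer Journal 53, 1344--1359.

\bibitem[Smyrnakis and Veres(2016)]{sv}
Smyrnakis, M., Veres, S., 2016. Fictitious play for cooperative action selection in robot teams. Engineering Applications of Artificial Intelligence. arXiv:1611.05638.

\bibitem[Swenson et~al.(2017)]{skxl}
Swenson, B., Kar, S., Xavier, J., Leslie, D.S., 2017. Robustness properties in fictitious-play-type algorithms. SIAM Journal on Control and Optimization. arXiv:1609.08830.

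\bibitem[Young(1993)]{young}
Young, H.P., 1993. The evolution of conventions. Econometrica 61, 57--84.

\end{thebibliography}

\end{document}
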